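\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\begin{document}
\title{Uniqueness and complexity of maximum likelihood estimates in expanded bi-directed graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
The expanded graphs of \citet{Rov13} describe marginal independencies between single levels of discrete variables. We ask when their likelihood equations determine the estimate. For two variables, the model requires an arbitrary set of non-baseline cells to equal the products of their margins. We show that for positive counts the likelihood has exactly one stationary point, which solves a convex program and can be approximated in polynomial time. One further constraint on the baseline cell can destroy uniqueness. For three variables there can be exponentially many local maxima, and estimation is NP-hard. All the expanded graph models on a table are unimodal if and only if the table has at most two variables or at most four non-baseline levels. In particular, five is the smallest number of vertices of a multimodal binary bi-directed graph model.
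\end{abstract}

\section{Introduction}\label{S:intro}
In a bi-directed graph model, groups of variables that are not joined by edges are marginally independent \citep{CW93,Ric03}. For discrete data these models can be parameterized by M\"obius parameters \citep{DR08,Drt09}, by marginal log-linear parameters \citep{LMB09} or by log-mean linear parameters \citep{RLL13}. \citet{Rov13} observed that the last of these also describe a finer family of models. One level of each variable is set aside as a baseline, and each remaining level becomes a vertex of an \emph{expanded graph}. A missing edge then states that two dichotomized variables are independent.

\begin{exmp}[\emph{Genotype tables}]
A single-nucleotide polymorphism (SNP) has three genotypes, $WW$, $WM$ and $MM$. As in \citet{Rov13}, take $WM$ as baseline, so that the two vertices of the SNP are its dominant and its recessive coding. Two SNPs give sixteen expanded graphs. To choose among them one maximizes sixteen likelihoods numerically and compares the deviances. The comparison is valid only if the stationary points returned by the algorithm are global maxima.
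\end{exmp}

This cannot be taken for granted, because the models are curved exponential families. For Gaussian data, seemingly unrelated regressions already have multimodal likelihoods \citep{DR04}. For binary data, \citet[Section~4]{DR08} asked whether a bi-directed graph model can have more than one local maximum, and \citet[Section~4]{Drt09} raised the same question for multivariate regression chain graphs. We know of no published answer. The available algorithms come with local guarantees \citep{DR08,LMB09,ER10}, and \citet{BPS22} counted complex critical points numerically for small models of a related class. The closest positive result is Theorem~13 of \citet{Drt09}. It gives uniqueness for chain graphs with complete components, where the constraints are linear in suitable conditional probabilities.

For expanded graphs the problem is not trivial even with two variables. The model is then $p_{ij}=p_{i+}p_{+j}$ for all $(i,j)$ in a prescribed set of non-baseline cells. The factors here are the margins of the whole table, which distinguishes it from quasi-independence \citep{Goo68} and from the weakened independence models of \citet{CR08}. Those models are log-linear, and their log-likelihoods are concave.

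We prove that every expanded graph model for two variables has a unimodal likelihood, whatever the numbers of levels and the pattern of missing edges. The baseline, which was introduced to obtain a non-redundant parameterization, is what makes this true. We then determine all the table formats with the same property, and show that estimation passes from polynomial time to NP-hard when a third variable is added. The binary case of the classification answers the question of Drton and Richardson.

Section~\ref{S:back} recalls the models and gives three general lemmas. Two variables are treated in Section~\ref{S:two} and larger tables in Section~\ref{S:three}. Section~\ref{S:disc} discusses the scope of the results. The Appendix contains the proofs.

\section{Expanded graph models and their likelihood}\label{S:back}
\subsection{Expanded graphs}
Let $Y_V=(Y_v)_{v\in V}$ be a discrete random vector. The levels of $Y_v$ form the set $I_v=\{0\}\cup J_v$, where $0$ is the baseline and the sets $J_v$ are finite, nonempty and disjoint. We put $\I=\prod_v I_v$ and $J=\bigcup_v J_v$. For $j\in J_v$, let $X_j$ be the indicator of $\{Y_v=j\}$, and for $L\subseteq J$ let $\mu_L=\pr(X_j=1\text{ for all }j\in L)$. The set $L$ is \emph{primary} if it contains at most one level of each variable.

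\begin{defn}
An \emph{expanded graph} is a bi-directed graph $\G$ on $J$ in which every $J_v$ is complete. We denote by $\Mb(\G)$ the set of probability tables on $\I$ under which $X_{C_1},\ldots,X_{C_k}$ are mutually independent whenever $C_1,\ldots,C_k$ are the connected components of an induced subgraph of $\G$. The model $\M(\G)$ consists of the strictly positive tables in $\Mb(\G)$.
\end{defn}

\citet{Rov13} also allows some variables to remain unexpanded. By Theorem~4.2 there, the model is unchanged if the vertex of such a variable $Y_v$ is replaced by the complete set $J_v$, each member of which inherits its neighbours. Our definition therefore covers these models too.

By Theorem~1 of \citet{DR08}, which does not require positivity, a table lies in $\Mb(\G)$ if and only if
\begin{equation}\label{E:mob}
\mu_L=\mu_{C_1}\cdots\mu_{C_k}
\end{equation}
for every disconnected set $L$ with components $C_1,\ldots,C_k$. Only primary sets need be checked, since otherwise both sides vanish. The map from tables to $(\mu_L)_{L\text{ primary}}$ is a linear bijection \citep[Lemma~7]{Drt09}. Hence $\M(\G)$ is a smooth manifold, and the $\mu_L$ of the nonempty connected primary sets are coordinates on it, ranging over an open set.

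\subsection{Unimodality}
For a nonnegative table $n=(n_i)_{i\in\I}$ with total $N$, the log-likelihood is $\ell_n(p)=\sum_i n_i\log p_i$, where $0\log0=0$. It attains its maximum on the compact set $\Mb(\G)$. If $n$ is positive, then every maximizer lies in $\M(\G)$ and is a stationary point there.

\begin{defn}
The graph $\G$ is \emph{unimodal} if $\ell_n$ has exactly one stationary point on $\M(\G)$ for every table $n$ of positive real numbers. It is \emph{multimodal} if $\ell_n$ has at least two local maxima on $\M(\G)$ for some table $n$ of positive integers.
\end{defn}

Both notions refer to the graph together with the partition $(J_v)_{v\in V}$. Our first lemma shows that uniqueness follows once stationary points are known to be global maxima.

\begin{lem}\label{L:unique}
Let $Q\supseteq\M(\G)$ be a set of positive tables with total at most one. Suppose that, for every positive $n$, every stationary point $p$ of $\ell_n$ on $\M(\G)$ maximizes $\ell_n$ on $Q$. Then $\G$ is unimodal, and
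\[
\ell_n(p)-\ell_n(q)\ge\tfrac12(\min_i n_i)\,\|p-q\|_1^2\qquad\text{for all }q\in Q.
\]
\end{lem}

For $j\in J_v$ we regard $\G-j$ as an expanded graph for the table in which $j$ has been merged with the baseline. If $J_v=\{j\}$, the variable $Y_v$ disappears.

\begin{lem}\label{L:reduce}
\begin{itemize}
\item[(i)] Let $j$ be adjacent to all other vertices. If $\G-j$ is unimodal, or multimodal, then so is $\G$.
\item[(ii)] If every connected component of $\G$ is unimodal, then so is $\G$.
\end{itemize}
\end{lem}

The third lemma turns sparse examples into positive ones. We write $Kn+1$ for the table with entries $Kn_i+1$.

\begin{lem}\label{L:perturb}
Let $n$ be a nonnegative table and let $Z$ be the set of maximizers of $\ell_n$ on $\Mb(\G)$. Let $O_1,\ldots,O_k$ be disjoint open sets that cover $Z$ and that each meet $Z$. For all large $K$, the function $\ell_{Kn+1}$ has a local maximum on $\M(\G)$ in each of these sets, and all its global maxima lie in their union.
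\end{lem}

\section{The likelihood for two variables}\label{S:two}
Let $V=\{1,2\}$. An expanded graph is determined by its set $S\subseteq J_1\times J_2$ of missing edges, and $S$ is arbitrary. By (\ref{E:mob}), a positive probability table $p$ with row margins $r$ and column margins $c$ is in the model if and only if
\begin{equation}\label{E:two}
p_{ij}=r_ic_j\qquad\text{for every }(i,j)\in S.
\end{equation}
The cells in $F=\I\setminus S$ are called \emph{free}. They include all of row $0$ and all of column $0$. Put $F_i=\{j:(i,j)\in F\}$ and $F^j=\{i:(i,j)\in F\}$. We write $r(A)=\sum_{i\in A}r_i$, and similarly for other arrays.

A pair $(A,B)$ with $0\in A\subseteq I_1$ and $0\in B\subseteq I_2$ is a \emph{cover} if $A^c\times B^c\subseteq S$. For $p\in\M(\G)$, the array $d_{ij}=p_{ij}-r_ic_j$ has zero margins and vanishes on $S$. Thus $d(A\times B)=d(A^c\times B^c)=0$ for every cover, and
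\begin{equation}\label{E:rect}
p(\{i\}\times F_i)=r_i\,c(F_i),\qquad p(F^j\times\{j\})=r(F^j)\,c_j,\qquad p(A\times B)=r(A)\,c(B).
\end{equation}
We relax these identities to inequalities, using two copies of each margin.

\begin{defn}
Let $Q(S)$ be the set of positive tables $q$ for which there are positive vectors $x,s$ on $I_1$ and $y,t$ on $I_2$ such that $q_{ij}=x_iy_j$ on $S$ and
\begin{align}
&x_i\le s_i,\qquad y_j\le t_j,\qquad s(I_1)\le1,\qquad t(I_2)\le1,\label{E:P1}\\
&q(\{i\}\times F_i)\le x_i\,t(F_i),\qquad q(F^j\times\{j\})\le s(F^j)\,y_j,\label{E:P2}\\
&q(A\times B)\le s(A)\,t(B),\label{E:P3}
\end{align}
for all rows $i$, columns $j$ and covers $(A,B)$.
\end{defn}

By (\ref{E:rect}) we have $\M(\G)\subseteq Q(S)$, and the cover $(I_1,I_2)$ shows that every $q\in Q(S)$ has total at most one. As in geometric programming \citep{DPZ67}, take as variables the logarithms of $x$, of $y$ and of the free cells of $q$, together with $s$ and $t$ themselves. Then $\ell_n(q)$ is linear. The last two constraints in (\ref{E:P1}) are linear, and all the others are convex after taking logarithms. Maximizing $\ell_n$ on $Q(S)$ is therefore a convex program. The main result of this section is that nothing is lost in the relaxation.

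\begin{thm}\label{T:two}
Every expanded graph for two variables is unimodal. For every positive table $n$, the stationary point of $\ell_n$ on $\M(\G)$ is the unique maximizer of $\ell_n$ on $Q(S)$.
\end{thm}

There may be exponentially many covers, but the most violated one can be found by computing a minimum cut. By \emph{fitting} we mean the following problem. Given an expanded graph, a table $n$ of positive integers and a rational $\varepsilon>0$, all written in binary, find a table within $\ell_1$-distance $\varepsilon$ of a global maximizer of $\ell_n$ on $\M(\G)$.

\begin{cor}\label{C:poly}
For two variables, fitting can be done in polynomial time.
\end{cor}

The proof of Theorem~\ref{T:two} compares each row and column with the free baseline row and column. The theorem fails if these are constrained as well.

\begin{exmp}[\emph{Genotype tables cont.}]
Theorem~\ref{T:two} applies to all sixteen graphs for two SNPs. Label the genotypes $0,1,2$ and consider $S=\{(1,2),(2,1)\}$. Now require in addition that the two heterozygote indicators be independent, so that (\ref{E:two}) also holds at $(0,0)$. Let the counts be $11$ on the diagonal and $1$ elsewhere.

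Both the data and the constraints are invariant under exchanging $1$ and $2$ in the two variables at once. An invariant table satisfying the constraints has $d_{01}=d_{02}$ and $d_{10}=d_{20}$, and the zero margins of $d$ then force $d=0$. The best invariant table is therefore the uniform one. However, for small $\tau$ the table
\[
\frac19\begin{pmatrix}1&1+3\tau&1-3\tau\\1+3\tau&1+\tau^2&1-\tau^2\\1-3\tau&1-\tau^2&1+\tau^2\end{pmatrix}
\]
also satisfies the constraints. Its likelihood ratio against the uniform table is
\[
(1+\tau^2)^{22}(1-\tau^2)^2(1-9\tau^2)^2=1+2\tau^2+O(\tau^4).
\]
So no global maximizer is invariant, and there are at least two.
\end{exmp}

\section{The likelihood for three or more variables}\label{S:three}
The next theorem identifies the tables on which a search through all expanded graphs never meets a spurious stationary point.

\begin{thm}\label{T:class}
For given sets of levels $(I_v)_{v\in V}$, the following are equivalent:
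\begin{itemize}
\item[(i)] every expanded graph is unimodal;
\item[(ii)] no expanded graph is multimodal;
\item[(iii)] $|V|\le2$ or $|J|\le4$.
\end{itemize}
\end{thm}

Beyond two-way tables, the only such formats are thus $2\times2\times2$, $3\times2\times2$ and $2\times2\times2\times2$. To see how badly uniqueness can fail, let $\HH_m$ be the expanded graph with
\[
J_1=\{a,b\},\qquad J_2=\{c,g_1,\ldots,g_m\},\qquad J_3=\{h_1,\ldots,h_m\},
\]
whose missing edges are $ac$, $bc$ and, for each $k$, the edges $ag_k$, $bh_k$ and $g_kh_k$.

\begin{thm}\label{T:hard}
\begin{itemize}
\item[(i)] For every $m\ge1$ there is a $3\times(m+2)\times(m+1)$ table of positive integers whose likelihood has at least $2^m$ local maxima on $\M(\HH_m)$.
\item[(ii)] Fitting is NP-hard for three variables, even for the graphs $\HH_m$.
\end{itemize}
\end{thm}

\begin{exmp}[\emph{Genotype tables cont.}]\label{X:forty}
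The graph $\HH_1$ is the five-cycle $a\leftrightarrow b\leftrightarrow g_1\leftrightarrow c\leftrightarrow h_1\leftrightarrow a$. It is a model for two SNPs and a binary phenotype. Consider the following artificial sample of size $40$.
\[
\begin{array}{c|cccccc}
(Y_1,Y_2,Y_3)&(a,c,0)&(b,c,0)&(0,0,0)&(0,g_1,0)&(0,0,h_1)&(0,g_1,h_1)\\\hline
\text{count}&10&10&9&5&5&1
\end{array}
\]
By Lemma~\ref{L:exact} below with $e_1=1/20$, every maximizer on $\Mb(\HH_1)$ lies on the hyperbola
\[
(\mu_{g_1}-0.15)(\mu_{h_1}-0.15)=-0.0025.
\]
Both branches occur, since $(\mu_{g_1},\mu_{h_1})$ can be $(0.2,0.1)$ or $(0.1,0.2)$. By Lemma~\ref{L:perturb}, two separate local maxima persist for the positive tables $Kn+1$ with $K$ large.
\end{exmp}

We now state the lemmas behind the two theorems. The first extends the example. Let $e_1,\ldots,e_m$ be positive rationals, and let $\pi$ be a rational probability table on $\{0,\ldots,m\}^2$ with
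\begin{equation}\label{E:pi}
\pi_{k+}=\pi_{+k}=6e_k,\qquad\pi_{kk}=20e_k^2\qquad(k=1,\ldots,m).
\end{equation}
Put $g_0=h_0=0$. For a total $N$ that makes the entries integers, define
\begin{equation}\label{E:data}
n(a,c,0)=n(b,c,0)=N/4,\qquad n(0,g_k,h_l)=N\pi_{kl}/2,
\end{equation}
with zeros elsewhere. We call $q\in\Mb(\HH_m)$ \emph{exact} if $\pr(Y_1=0)=\mu_c=1/2$ and $q_i=n_i/(2N)$ whenever $n_i>0$. For any $q$, define $x_k$ and $y_k$ by
\[
\mu_{g_k}=(3+x_k)e_k,\qquad\mu_{h_k}=(3+y_k)e_k.
\]

\begin{lem}\label{L:exact}
\begin{itemize}
\item[(i)] If exact tables exist, they are precisely the maximizers of $\ell_n$ on $\Mb(\HH_m)$.
\item[(ii)] Every exact table satisfies $x_ky_k=-1$ and $x_k,y_k\ge-1$ for all $k$. Moreover, $\sum_ke_k(1+x_k)\le1/6$ and $\sum_ke_k(1+y_k)\le1/6$.
\item[(iii)] If $\sum_ke_k\le1/20$, then a table $\pi$ satisfying (\ref{E:pi}) exists. For every $\sigma\in\{-1,1\}^m$ there is then an exact table with $x=\sigma$ and $y=-\sigma$.
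\item[(iv)] If $\sum_ke_k=1/6$ and $\max_ke_k\le1/30$, then $\pi$ exists. There is then an exact table with $x=\sigma$ and $y=-\sigma$ for every $\sigma\in\{-1,1\}^m$ with $\sum_k\sigma_ke_k=0$.
\end{itemize}
\end{lem}

\begin{lem}\label{L:cycle}
The five-cycle is multimodal on tables of format $3\times3\times2$, $3\times2\times2\times2$ and $2^5$. On the last of these there are positive integer counts with at least two global maxima.
\end{lem}

A variable with four levels creates a triangle, so the format $4\times2\times2$ needs a different graph.

\begin{lem}\label{L:house}
Let $J_1=\{a,b,c\}$, $J_2=\{g\}$ and $J_3=\{h\}$. The expanded graph with missing edges $ag$, $bh$, $cg$ and $ch$ is multimodal.
\end{lem}

\section{Discussion}\label{S:disc}
For a two-way table with positive counts, any solution of the likelihood equations in the model is the maximum likelihood estimate, under every expanded graph and every choice of baselines. With zero counts we make no claim of uniqueness, but the convex program still gives the correct deviance. Indeed, for $q\in Q(S)$ and $\delta>0$, Theorem~\ref{T:two} gives $\ell_{n+\delta}(q)\le\max_{\Mb(\G)}\ell_{n+\delta}\le\max_{\Mb(\G)}\ell_n$, and we may let $\delta\to0$.

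When all variables are binary, expanded graphs are ordinary bi-directed graphs. Lemma~\ref{L:cycle} thus provides the example asked for by \citet{DR08}, and Theorem~\ref{T:class} shows that no binary example has fewer vertices.

The negative results concern the worst case, and they do not tell us how often several modes arise in samples from the model. Our hardness proof uses large counts, so it leaves open the complexity of fitting when the sample size is polynomial in the number of cells. Also, Theorem~\ref{T:class} classifies formats. Many individual graphs on larger tables are unimodal by Theorem~\ref{T:two} and Lemma~\ref{L:reduce}, and a characterization of all the unimodal graphs remains to be found.

\appendix
\section{Proofs}
We write $D(p\|q)=\sum_ip_i\log(p_i/q_i)$. We use Pinsker's inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$, which extends to $q$ of total less than one by adding a cell. We also use the log-sum inequality
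\begin{equation}\label{E:logsum}
\sum_{i\in T}p_i\log\frac{q_i}{p_i}\le p(T)\log\frac{q(T)}{p(T)}.
\end{equation}

\subsection*{Proof of Lemma~\ref{L:unique}}
Let $p$ be stationary for $\ell_n$ and put $\lambda=\min_in_i$. Since $p$ maximizes $\ell_p$, it is also stationary for $\ell_{n-\lambda p}=\ell_n-\lambda\ell_p$. The table $n-\lambda p$ is positive, so $\ell_{n-\lambda p}(p)\ge\ell_{n-\lambda p}(q)$ for all $q\in Q$. This says that $\ell_n(p)-\ell_n(q)\ge\lambda D(p\|q)$, and Pinsker's inequality gives the bound. Two stationary points have the same likelihood, and hence coincide.\qed

\subsection*{Proof of Lemma~\ref{L:reduce}}
(i) Let $j\in J_v$. No disconnected set contains $j$. So a positive table is in $\M(\G)$ if and only if its collapsed table is in $\M(\G-j)$. The collapsed table and the probabilities $\pr(Y_v=j\mid Y_v\in\{0,j\},Y_{V\setminus\{v\}})$ identify $\M(\G)$ smoothly with the product of $\M(\G-j)$ and an open cube. The log-likelihood is that of the collapsed counts, plus one binomial log-likelihood for each coordinate of the cube. Each binomial term has one stationary point, which is its maximum. Stationary points and local maxima therefore correspond. Finally, twice any positive integer table on the collapsed format is the collapse of a positive integer table.

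(ii) Each $J_v$ lies in a single component. The model consists of the products of tables from the models of the components, and $\ell_n$ is the sum of their log-likelihoods.\qed

\subsection*{Proof of Lemma~\ref{L:perturb}}
Let $q\in\Mb(\G)$ and $0<\theta<1$. Independently for each $v$, replace $Y_v$ with probability $\theta$ by a uniformly chosen level, and call the resulting table $q^\theta$. The components $C$ of a subset of $J$ involve disjoint sets of variables. Each new vector $X_C$ is a function of the old $X_C$ and of the random choices made for the variables that $C$ involves. Hence
\begin{equation}\label{E:noise}
q^\theta\in\M(\G),\qquad q^\theta_i\ge(1-\theta)^{|V|}q_i,\qquad q^\theta_i\ge\theta^{|V|}/|\I|.
\end{equation}
In particular, $\M(\G)$ is dense in $\Mb(\G)$.

Work in the topology of $\Mb(\G)$, on which $L=\exp\ell_n$ is continuous. Each $Z\cap O_l$ is compact, so it has a compact neighbourhood $T_l\subseteq O_l$. Outside the interiors of the $T_l$ we have $L\le\beta$ for some $\beta$ with $0\le\beta<\max L$. Choose a positive table $q^{(l)}$ in the interior of $T_l$ with $L(q^{(l)})>\beta$. For large $K$, the likelihood $L(q)^K\prod_iq_i$ exceeds $\beta^K$ at every $q^{(l)}$, while it is at most $\beta^K$ outside the interiors. Its maximum on $T_l$ is therefore attained at a positive interior point, and its global maxima lie in $\bigcup_lT_l$.\qed

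\subsection*{Proof of Theorem~\ref{T:two}}
Let $p$ be a stationary point with margins $r,c$, and let $q\in Q(S)$ have associated vectors $x,y,s,t$. By Lemma~\ref{L:unique} it suffices to show that $\ell_n(q)\le\ell_n(p)$. Put $w_{ij}=n_{ij}/p_{ij}>0$.

\emph{Step 1: the likelihood equations.} Let $(i,j)\in F$ with $i,j\ne0$. Adding a small amount to the cells $(i,j)$ and $(0,0)$, and removing it from $(i,0)$ and $(0,j)$, preserves (\ref{E:two}). Hence, with $a_i=w_{i0}-w_{00}$ and $b_j=w_{0j}-w_{00}$,
\begin{equation}\label{E:add}
w_{ij}=w_{00}+a_i+b_j\qquad\text{for all }(i,j)\in F.
\end{equation}
This is trivial when $i=0$ or $j=0$. Moving a small multiple of the vector $c$ from row $0$ to row $i$ leaves $d_{ij}=p_{ij}-r_ic_j$ unchanged, so it also preserves (\ref{E:two}). Thus $\sum_jc_jw_{ij}$ does not depend on $i$. Since $d$ has zero margins and is supported on $F$, equation (\ref{E:add}) gives $\sum w_{ij}d_{ij}=0$, so that $\sum w_{ij}r_ic_j=N$. The same argument applies to columns, and we obtain
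\begin{equation}\label{E:marg}
\sum_jc_jw_{ij}=N\quad\text{for all }i,\qquad\sum_ir_iw_{ij}=N\quad\text{for all }j.
\end{equation}

\emph{Step 2: a decomposition of $w$.} Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, and put
\[
k_{ij}=(w_{00}-a_i^--b_j^-)^+.
\]
If $(i,j)\in F$, then by (\ref{E:add}) the number $w_{00}-a_i^--b_j^-$ is one of $w_{00}$, $w_{i0}$, $w_{0j}$ and $w_{ij}$, so it is positive. With $\phi$ the indicator of $F$, we can therefore write
\begin{equation}\label{E:dec}
w_{ij}=k_{ij}+a_i^+\phi_{ij}+b_j^+\phi_{ij}+u_{ij},
\end{equation}
where $u$ vanishes on $F$ and may have either sign on $S$. For $0<\theta<w_{00}$ let
\[
A_\theta=\{i:a_i^-<\theta\},\qquad B_\theta=\{j:b_j^-<w_{00}-\theta\}.
\]
Both sets contain $0$. If $i\notin A_\theta$ and $j\notin B_\theta$, then $w_{00}-a_i^--b_j^-\le0$, so $(i,j)\in S$. Thus $(A_\theta,B_\theta)$ is a cover. Moreover,
\begin{equation}\label{E:layer}
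k_{ij}=\int_0^{w_{00}}1(i\in A_\theta)\,1(j\in B_\theta)\,d\theta.
\end{equation}

\emph{Step 3: an upper bound.} Substitute (\ref{E:dec}) and (\ref{E:layer}) in
\[
\ell_n(q)-\ell_n(p)=\sum_{i,j}w_{ij}\,p_{ij}\log(q_{ij}/p_{ij}).
\]
Apply (\ref{E:logsum}) to the sets $A_\theta\times B_\theta$, $\{i\}\times F_i$ and $F^j\times\{j\}$, all of which carry nonnegative weights. Their masses under $p$ are given by (\ref{E:rect}), and their masses under $q$ are bounded by (\ref{E:P2}) and (\ref{E:P3}). The terms involving $u$ need no inequality, because $p_{ij}=r_ic_j$ and $q_{ij}=x_iy_j$ on $S$. Separating row factors from column factors gives $\ell_n(q)-\ell_n(p)\le R+C$, where
\[
R=\int_0^{w_{00}}r(A_\theta)c(B_\theta)\log\frac{s(A_\theta)}{r(A_\theta)}\,d\theta
+\sum_jb_j^+c_j\,r(F^j)\log\frac{s(F^j)}{r(F^j)}
+\sum_i\alpha_ir_i\log\frac{x_i}{r_i}
\]
and $\alpha_i=\sum_jc_j(a_i^+\phi_{ij}+u_{ij})$. The term $C$ is the same expression with rows and columns exchanged.

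\emph{Step 4: the sign of $\alpha_i$.} By (\ref{E:dec}), and by (\ref{E:marg}) for rows $i$ and $0$,
\[
\alpha_i=\sum_jc_j(w_{ij}-k_{ij}-b_j^+\phi_{ij})=\sum_jc_j(w_{0j}-k_{ij}-b_j^+\phi_{ij}).
\]
Row $0$ is free and $a_0=0$, so $w_{0j}=k_{0j}+b_j^+$. Since $k_{0j}\ge k_{ij}$, every term of the last sum is nonnegative. Hence $\alpha_i\ge0$.

\emph{Step 5: conclusion.} All the logarithms in $R$ have nonnegative coefficients. We may therefore replace $x_i$ by $s_i$ and apply $\log z\le z-1$ to each of them. Using (\ref{E:layer}), (\ref{E:dec}) and (\ref{E:marg}), we get
\[
R\le\sum_i(s_i-r_i)\Big\{\sum_jc_j(k_{ij}+b_j^+\phi_{ij})+\alpha_i\Big\}=N\{s(I_1)-1\}\le0.
\]
By symmetry $C\le0$.\qed

\subsection*{Proof of Corollary~\ref{C:poly}}
We use the ellipsoid method in the following form. A linear function can be weakly optimized in oracle-polynomial time over a convex body that lies in a known ball and is given by a weak separation oracle \citep[Section~4.2]{GLS88}.

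Let $p$ be the estimate, and note that $N\ge|I_1||I_2|\ge4$. From (\ref{E:marg}) and $n_{ij}\ge1$ we get $p_{ij}\ge c_j/N$ and $p_{ij}\ge r_i/N$. Summing gives $r_i,c_j\ge1/N$, and so $p_{ij}\ge N^{-2}$. We may thus confine $x,y,s,t$ and the free cells of $q$ to $[N^{-5},1]$. In the variables of Section~\ref{S:two}, the feasible set is then convex and compact. It contains the ball of radius $1/(10N)$ about the point with $s_i=t_j=N^{-1}$, $x_i=y_j=N^{-2}$ and $q_{ij}=N^{-4}$. At that point each of (\ref{E:P1})--(\ref{E:P3}) holds with a factor of at least two to spare.

The box constraints, (\ref{E:P1}) and (\ref{E:P2}) can be checked one by one. Suppose they hold, and put $f_{ij}=s_it_j-q_{ij}$, so that $f\ge0$ on $S$. Checking (\ref{E:P3}) amounts to minimizing over covers
\[
f(A\times B)=f(I_1\times B)-f(A^c\times I_2)+f(A^c\times B^c).
\]
Take a network with one node for each row and each column, and with an arc $i\to j$ of capacity $f_{ij}$ if $(i,j)\in S$ and of infinite capacity otherwise. The first two terms are additive in the node set $A^c\cup B$. The capacity leaving this set is the third term if $A^c\times B^c\subseteq S$, and is infinite otherwise. Represent the additive terms, up to a constant, by arcs from a source or to a sink. Enforce $0\in A$ and $0\in B$ by two more infinite arcs. The minimization is now a minimum cut problem.

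On the box, the constraint functions and their gradients are bounded by a polynomial in $N$. They can be evaluated in time polynomial in the input length and the number of digits required. So we can run these checks with rational approximations, keeping $f\ge0$ on $S$. A violated constraint yields an approximately separating hyperplane through its gradient. If none is violated by more than $\delta$, then moving a fraction $O(N\delta)$ of the way to the centre of the ball gives a feasible point. This is a polynomial-time weak separation oracle.

Because of the inner ball, we obtain a point arbitrarily close to a feasible point whose value is arbitrarily close to $\ell_n(p)$, in time polynomial in the input length and the number of digits of accuracy. The bound in Lemma~\ref{L:unique}, with $\min_in_i\ge1$, converts this into closeness to $p$.\qed

\subsection*{Proof of Lemma~\ref{L:exact}}
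(i) Half of the observations lie in $E_0=\{X_a=X_b=X_c=0\}$ and half in $E_1=\{X_a+X_b\ge1,\ X_c=1\}$. Let $\nu_0,\nu_1$ be the empirical distributions within these events. For $q\in\Mb(\HH_m)$ with $\ell_n(q)>-\infty$, let $q_0,q_1$ be the corresponding conditional distributions, and put $\rho=\pr(X_a+X_b\ge1)$. Since $X_c\ci(X_a,X_b)$, we have $q(E_1)=\rho\mu_c$ and $q(E_0)=(1-\rho)(1-\mu_c)$. With $\ell^*=\sum_in_i\log\{n_i/(2N)\}$ it follows that
\begin{equation}\label{E:gap}
\frac2N\{\ell^*-\ell_n(q)\}=-\log\{4\rho(1-\rho)\}-\log\{4\mu_c(1-\mu_c)\}+D(\nu_0\|q_0)+D(\nu_1\|q_1).
\end{equation}
The four terms are nonnegative, and they all vanish if and only if $q$ is exact.

(ii) Let $q$ be exact, so that $q_0=\nu_0$ and $q_1=\nu_1$. Then $\mu_{ac}=\mu_{bc}=1/8$, whence $\mu_a=\mu_b=1/4$. Also $0=\mu_{bch_k}=\mu_b\mu_{ch_k}$, so $\mu_{ch_k}=0$. With $X_0=1-X_a-X_b$, equation (\ref{E:pi}) now gives
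\begin{equation}\label{E:moments}
E(X_0)=\tfrac12,\qquad E(X_0X_{g_k})=E(X_0X_{h_k})=\tfrac32e_k,\qquad E(X_0X_{g_k}X_{h_k})=5e_k^2.
\end{equation}
Put $W=(X_{g_k}-\mu_{g_k})(X_{h_k}-\mu_{h_k})$. The graph implies $X_{g_k}\ci(X_a,X_{h_k})$ and $X_{h_k}\ci(X_b,X_{g_k})$. Hence $E(W)=E(X_aW)=E(X_bW)=0$, and by (\ref{E:moments}),
\[
0=E(X_0W)=\tfrac12e_k^2(1+x_ky_k).
\]
Next, $\mu_{bg_k}=\mu_{g_k}-\mu_a\mu_{g_k}-E(X_0X_{g_k})=\frac34e_k(1+x_k)$, and likewise $\mu_{ah_k}=\frac34e_k(1+y_k)$. These numbers are nonnegative. They also satisfy $\sum_k\mu_{bg_k}\le\mu_b-q(b,c,0)=1/8$ and $\sum_k\mu_{ah_k}\le\mu_a-q(a,c,0)=1/8$. This gives the inequalities.

(iii) and (iv). We need probability tables $\pi,\pi^a,\pi^b$ on $\{0,\ldots,m\}^2$ with the following margins and diagonal entries for $k\ge1$.
\[
\begin{array}{c|ccc}
&\text{row }k&\text{column }k&\text{cell }(k,k)\\\hline
\pi&6e_k&6e_k&20e_k^2\\
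\pi^a&2(3+\sigma_k)e_k&6(1-\sigma_k)e_k&6(3+\sigma_k)(1-\sigma_k)e_k^2\\
\pi^b&6(1+\sigma_k)e_k&2(3-\sigma_k)e_k&6(1+\sigma_k)(3-\sigma_k)e_k^2
\end{array}
\]
In each line the two margins add up to at most $16e_k$. The diagonal entry is at most $24e_k^2$ and does not exceed either margin.

In case (iii), put the remaining mass of row $k$ in $(k,0)$ and that of column $k$ in $(0,k)$. This uses a total of at most $16/20$, and the rest goes in $(0,0)$.

In case (iv), the prescribed row margins sum to one, and so do the column margins. For $\pi$ this needs no choice of $\sigma$. After subtracting the diagonal, we need a nonnegative $m\times m$ array with zero diagonal and given margins $\alpha_k,\beta_k$ of common total $T$. By the max-flow min-cut theorem it exists if $\alpha_k+\beta_k\le T$ for all $k$, since any two rows together reach all the columns. Here $\alpha_k+\beta_k\le16/30$ and $T\ge1-24\sum_ke_k^2\ge26/30$. A rational solution can be computed in polynomial time.

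Now let $Y_1$ take the values $0,a,b$ with probabilities $\frac12,\frac14,\frac14$, and let $X_c$ be an independent fair coin. If $X_c=1$, put $(Y_2,Y_3)=(c,0)$. Otherwise draw $(k,l)$ from $\pi$, $\pi^a$ or $\pi^b$ according as $Y_1$ is $0$, $a$ or $b$, and put $(Y_2,Y_3)=(g_k,h_l)$. The three tables enter with weights $\frac14,\frac18,\frac18$, so
\[
\mu_{g_k}=(3+\sigma_k)e_k,\qquad\mu_{h_k}=(3-\sigma_k)e_k,\qquad\mu_{g_kh_k}=8e_k^2=\mu_{g_k}\mu_{h_k}.
\]
The line for $\pi^a$ gives $\mu_{ag_k}=\mu_a\mu_{g_k}$ and $\mu_{ag_kh_k}=\mu_{g_k}\mu_{ah_k}$. The line for $\pi^b$ gives $\mu_{bh_k}=\mu_b\mu_{h_k}$ and $\mu_{bg_kh_k}=\mu_{h_k}\mu_{bg_k}$. The only other disconnected primary sets are $\{a,c\}$, $\{b,c\}$ and $\{b,c,h_k\}$, for which (\ref{E:mob}) holds by construction. The table is thus in $\Mb(\HH_m)$, and it is exact.\qed

\subsection*{Proof of Lemma~\ref{L:cycle}}
Use the data of Example~\ref{X:forty}, regarded as six configurations of $X_J$. On the format $3\times3\times2$, Lemma~\ref{L:exact} shows that the sets $\{\mu_{g_1}>\mu_{h_1}\}$ and $\{\mu_{g_1}<\mu_{h_1}\}$ cover the maximizers, and that each contains one. Lemma~\ref{L:perturb} applies.

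The other two formats arise by letting $c$ and $g_1$, and then also $a$ and $b$, belong to different variables. This enlarges $\Mb$, but (\ref{E:gap}) still holds. A maximizer therefore has $\rho=\mu_c=1/2$, $q_0=\nu_0$ and $q_1=\nu_1$. In particular $\mu_a>0$, $0=\mu_{abc}=\mu_{ab}\mu_c$ and $0=\mu_{acg_1}=\mu_a\mu_{cg_1}$. Hence $\mu_{ab}=\mu_{cg_1}=0$, and the maximizers are the same distributions as before. Lemma~\ref{L:perturb} applies again.

On the format $2^5$, exchanging $a$ with $b$ and $g_1$ with $h_1$ preserves the graph and the table $Kn+1$, and it exchanges the two open sets. For large $K$ it thus maps a global maximum to a different one.\qed

\subsection*{Proof of Lemma~\ref{L:house}}
Index the cells by $(Y_1,X_g,X_h)$, and take
\[
n(a00)=n(b00)=n(c00)=6,\qquad n(a01)=n(b10)=n(c11)=1,
\]
with zeros elsewhere. The constraints are $X_a\ci X_g$, $X_b\ci X_h$ and $X_c\ci(X_g,X_h)$. They and the data are invariant under exchanging $a$ with $b$ and $g$ with $h$. We claim that no maximizer on $\Mb(\G)$ has $\mu_a=\mu_b$. Lemma~\ref{L:perturb} then applies to $\{\mu_a>\mu_b\}$ and $\{\mu_a<\mu_b\}$.

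For a fixed margin of $Y_1$ the constraints are linear, and $\ell_n$ is concave. A maximizer with $\mu_a=\mu_b$ could therefore be averaged with its image to give an invariant maximizer. It is enough to rule these out.

Let $q$ be the conditional table given $Y_1\ne c$, and let $\kappa$ be its margin on $(X_g,X_h)$. The constraints say that $\kappa$ is also the distribution of $(X_g,X_h)$ given $Y_1=c$, and that $X_a\ci X_g$ and $X_b\ci X_h$ under $q$. The likelihood is $2^{-14}\mu_c^7(1-\mu_c)^{14}\Lambda$, where $\mu_c$ varies freely and
\[
\Lambda=2^{14}\,q(a01)\,q(b10)\,q(a00)^6\,q(b00)^6\,\kappa_{00}^6\,\kappa_{11}.
\]

We first show that invariant tables have $\Lambda\le\Lambda_0=18^{18}/21^{21}$. Put $z=\kappa_{00}$, $s=\kappa_{01}=\kappa_{10}$, $t=\kappa_{11}$, $x=2q(a01)$ and $y=2q(a00)$. Then $z+2s+t=1$ and $\Lambda=x^2y^{12}z^6t$. Let $r_0$ be the probability of $Y_1=0$ under $q$, and put $\zeta=z-y=q(000)$, so that $0\le\zeta\le r_0$. From $X_a\ci X_g$ we get $x+y=(1-r_0)(s+z)$, and hence
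\[
x=s+\zeta-r_0(s+z)\le s+\zeta(s+t).
\]
Suppose that $s+t\le1/3$, and put $\bar z=(2y+z)/3=z-2\zeta/3$. Then $2x+\bar z+t\le1$. Two applications of the inequality of arithmetic and geometric means give $\Lambda\le x^2\bar z^{18}t\le\Lambda_0$.

Suppose instead that $s+t>1/3$, so that $z<2/3$. We have $x\le2s$, $y\le z$ and $s^2t\le\{(1-z)/3\}^3$. Since $z^{18}(1-z)^3$ increases on $[0,2/3]$,
\[
\Lambda\le4(2/3)^{18}\,9^{-3}=4(7/9)^{18}(7/3)^3\Lambda_0<0.56\,\Lambda_0.
\]

It remains to exceed $\Lambda_0$. For small $\tau>0$ let
\[
(\kappa_{00},\kappa_{01},\kappa_{10},\kappa_{11})=(18,\ 1+17\tau,\ 1-17\tau,\ 1)/21,
\]
and define $q(0kl)=0$ and
\[
q(akl)=\frac{1+\tau}2\,\kappa_{kl}+(-1)^{k+l}\,\frac{3\tau}7,\qquad
q(bkl)=\frac{1-\tau}2\,\kappa_{kl}-(-1)^{k+l}\,\frac{3\tau}7.
\]
This is a probability table. The alternating terms cancel in the two-way margins, so it satisfies the constraints. We find $42\,q(a01)=42\,q(b10)=1+17\tau^2$, $42\,q(a00)=18(1+2\tau)$ and $42\,q(b00)=18(1-2\tau)$. Thus
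\[
\Lambda/\Lambda_0=(1+17\tau^2)^2(1-4\tau^2)^6=1+10\tau^2+O(\tau^4),
\]
which exceeds one for small $\tau$.\qed

\subsection*{Proof of Theorem~\ref{T:class}}
(i)$\Rightarrow$(ii). Local maxima are stationary points.

(ii)$\Rightarrow$(iii). If $|V|\ge3$ and $|J|\ge5$, choose five vertices that meet at least three of the sets $J_v$. They are divided among the variables as $3+1+1$, $2+2+1$, $2+1+1+1$ or $1+1+1+1+1$. Lemma~\ref{L:house} or Lemma~\ref{L:cycle} gives a multimodal expanded graph on them. Join each remaining vertex to all other vertices. The result is an expanded graph on $J$, and it is multimodal by Lemma~\ref{L:reduce}(i).

(iii)$\Rightarrow$(i). For $|V|=1$ the model is saturated, and for $|V|=2$ we have Theorem~\ref{T:two}. Let $|V|\ge3$ and $|J|\le4$. By Lemma~\ref{L:reduce} and induction on $|J|$, we may assume that $\G$ is connected and that no vertex is adjacent to all others. Then $\G$ is a chain or a cycle on four vertices, which we number $1,2,3,4$ in order. At most two of them belong to the same variable, and these are adjacent.

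For the chain we follow the argument of \citet[Theorem~13]{Drt09}. The constraints are equivalent to $X_1\ci X_4$, $X_2\ci X_4\mid X_1$ and $X_3\ci X_1\mid X_4$. The last two are linear in the conditional distribution of $(X_2,X_3)$ given $(X_1,X_4)$, and so are any structural zeros. This conditional distribution, together with $\mu_1$ and $\mu_4$, parameterizes the model smoothly by a relatively open convex set. On that set $\ell_n$ is strictly concave.

For the cycle, we may assume that vertices $3$ and $4$ each form a binary variable. The constraints are $\mu_{13}=\mu_1\mu_3$ and $\mu_{24}=\mu_2\mu_4$. Let $p$ be stationary, and regard $w=n/p$ as a function of the configuration $(x_1,\ldots,x_4)$. Lagrange multipliers give $w=f(x_1,x_3)+f'(x_2,x_4)$. Subtracting the minimum over $x_3$ from $f$, and the minimum over $x_4$ from $f'$, we obtain
\[
w=f_{13}(x_1,x_3)+f_{24}(x_2,x_4)+f_{12}(x_1,x_2),
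\]
where $f_{13},f_{24}\ge0$ and $f_{12}=\min_{x_3,x_4}w>0$ on the possible values of $(x_1,x_2)$. By (\ref{E:logsum}), for $q\in\M(\G)$,
\[
\ell_n(q)-\ell_n(p)\le\Psi(q):=\sum_{U\in\{13,24,12\}}\ \sum_{x_U}f_U(x_U)\,p_U(x_U)\log\frac{q_U(x_U)}{p_U(x_U)},
\]
where $p_U,q_U$ are the marginal tables and $x_U$ runs over the possible values. The margins $q_{13}$ and $q_{24}$ factorize. So $\Psi$ is a constant plus a nonnegative combination of logarithms of affine functions of the coordinates $\mu_L$ of the model. It is concave on the convex set where these functions are positive.

The inequality is an equality at $p$, so both sides have the same gradient there, namely zero. By concavity, $\Psi\le\Psi(p)=0$. Lemma~\ref{L:unique} with $Q=\M(\G)$ completes the proof.\qed

\subsection*{Proof of Theorem~\ref{T:hard}}
(i) Take $e_k=1/(20m)$. By Lemma~\ref{L:exact}, no maximizer has a vanishing $x_k$, and all $2^m$ sign patterns of $x$ occur among the maximizers. Apply Lemma~\ref{L:perturb}.

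(ii) Given positive integers $s_1,\ldots,s_m$ with sum $s$, it is NP-complete to decide whether $\sum_k\sigma_ks_k=0$ for some signs $\sigma_k$. This is the partition problem \citep{GJ79}. Appending four copies of the sum does not change the answer, so we may assume that $s_k\le s/5$ for all $k$.

Put $e_k=s_k/(6s)$. Compute $\pi$ as in Lemma~\ref{L:exact}(iv) and $n$ from (\ref{E:data}). Let $\eta=\eta_0s^{-3}$, where $\eta_0>0$ is a small absolute constant fixed below. Choose an integer $K\ge2$ with
\[
\{6+|\I|\log(K^3|\I|)\}/K\le\eta^2.
\]
We can take $K$ polynomial in $s$, so the table $Kn+1$ is computable in polynomial time.

Suppose that a partition exists, and let $q$ be any global maximizer of $\ell_{Kn+1}$. By Lemma~\ref{L:exact}(iv) there is an exact table. Compare $q$ with the perturbation (\ref{E:noise}) of that table for $\theta=1/K$. Since $\log(1-\theta)\ge-2\theta$, we obtain
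\[
K\ell_n(q)\ge\ell_{Kn+1}(q)\ge K\ell^*-6N-|\I|\log(K^3|\I|).
\]
So the right side of (\ref{E:gap}) is at most $2\eta^2$. By Pinsker's inequality, $\rho$ and $\mu_c$ are within $O(\eta)$ of $1/2$, and $q_0,q_1$ are within $O(\eta)$ of $\nu_0,\nu_1$ in $\ell_1$-distance. Here and below the implied constants are absolute.

We now repeat the proof of Lemma~\ref{L:exact}(ii). The independencies used there hold exactly for $q$. The identities $\mu_a=\mu_b=1/4$, $\mu_{ch_k}=0$, $q(a,c,0)=q(b,c,0)=1/8$ and (\ref{E:moments}) hold up to $O(\eta)$. Hence
\[
e_k^2(1+x_ky_k)=O(\eta),\qquad e_k(1+x_k)\ge-O(\eta),\qquad\sum_ke_kx_k\le O(m\eta),
\]
and the last two bounds also hold for $y$. Since $e_k\ge1/(6s)$ and $m\le s$, there is $\delta=O(s^2\eta)$ such that
\[
|1+x_ky_k|\le\delta,\qquad x_k,y_k\ge-1-\delta,\qquad\sum_ks_kx_k\le\delta,\qquad\sum_ks_ky_k\le\delta.
\]
Fix $\eta_0$ so that $\delta\le1/(10s)$. Then $x_k$ and $y_k$ have opposite signs, and the positive one is at least $(1-\delta)/(1+\delta)\ge1-2\delta$. With $\sigma_k$ the sign of $x_k$, we get $x_k\ge\sigma_k-2\delta$ and $y_k\ge-\sigma_k-2\delta$. Therefore
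\[
\Big|\sum_k\sigma_ks_k\Big|\le(2s+1)\delta<1,
\]
and $\sigma$ is a partition.

A table within $\varepsilon=1/(30s)$ of $q$ determines each $x_k$ to within $1/5$. As each $x_k$ is either negative or at least $1-2\delta$, comparing the approximate value with $1/2$ recovers $\sigma_k$. We can thus decide the partition problem by fitting $\HH_m$ to $Kn+1$, reading off the signs in this way, and checking whether $\sum_k\sigma_ks_k=0$.\qed

\begin{thebibliography}{99}\small
\bibitem[Boege et~al.(2022)]{BPS22} Boege, T., S.~Petrovi\'c and B.~Sturmfels (2022). Marginal independence models. In \emph{Proceedings of ISSAC 2022}. arXiv:2112.10287.
\bibitem[Carlini and Rapallo(2008)]{CR08} Carlini, E. and F.~Rapallo (2008). A class of statistical models to weaken independence in two-way contingency tables. arXiv:0803.1582.
\bibitem[Cox and Wermuth(1993)]{CW93} Cox, D.~R. and N.~Wermuth (1993). Linear dependencies represented by chain graphs. \emph{Statistical Science} 8, 204--218.
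\bibitem[Drton(2009)]{Drt09} Drton, M. (2009). Discrete chain graph models. \emph{Bernoulli} 15, 736--753.
\bibitem[Drton and Richardson(2004)]{DR04} Drton, M. and T.~S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.
\bibitem[Drton and Richardson(2008)]{DR08} Drton, M. and T.~S. Richardson (2008). Binary models for marginal independence. \emph{Journal of the Royal Statistical Society B} 70, 287--309. Theorem~1 is Theorem~8 in arXiv:0707.3794.
\bibitem[Duffin et~al.(1967)]{DPZ67} Duffin, R.~J., E.~L. Peterson and C.~Zener (1967). \emph{Geometric Programming}. Wiley.
\bibitem[Evans and Richardson(2010)]{ER10} Evans, R.~J. and T.~S. Richardson (2010). Maximum likelihood fitting of acyclic directed mixed graphs to binary data. In \emph{Proceedings of UAI 2010}. arXiv:1203.3479.
\bibitem[Garey and Johnson(1979)]{GJ79} Garey, M.~R. and D.~S. Johnson (1979). \emph{Computers and Intractability}. Freeman.
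\bibitem[Goodman(1968)]{Goo68} Goodman, L.~A. (1968). The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. \emph{Journal of the American Statistical Association} 63, 1091--1131.
\bibitem[Gr\"otschel et~al.(1988)]{GLS88} Gr\"otschel, M., L.~Lov\'asz and A.~Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Lupparelli et~al.(2009)]{LMB09} Lupparelli, M., G.~M. Marchetti and W.~P. Bergsma (2009). Parameterizations and fitting of bi-directed graph models to categorical data. \emph{Scandinavian Journal of Statistics} 36, 559--576.
\bibitem[Richardson(2003)]{Ric03} Richardson, T.~S. (2003). Markov properties for acyclic directed mixed graphs. \emph{Scandinavian Journal of Statistics} 30, 145--157.
\bibitem[Roverato(2013)]{Rov13} Roverato, A. (2013). Dichotomization invariant log-mean linear parameterization for discrete graphical models of marginal independence. arXiv:1302.4641.
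\bibitem[Roverato et~al.(2013)]{RLL13} Roverato, A., M.~Lupparelli and L.~La~Rocca (2013). Log-mean linear models for binary data. \emph{Biometrika} 100, 485--494.
\end{thebibliography}
\end{document}
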